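# A 0.8776-Approximation Algorithm for the Disjoint 2-Catalog Segmentation Problem with Arbitrary Catalog Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The disjoint 2-catalog segmentation problem asks for a partition of $2r$ items into catalogs of sizes $r-k$ and $r+k$. We give a polynomial-time randomized algorithm with performance ratio $0.8776$ for every $0\le k<r$. Earlier methods give this ratio for equal sizes, and about $0.858$ for arbitrary sizes. The proof combines a new concavity property of Gaussian rounding with a computer-verified inequality of Austrin, Benabbas and Georgiou. Let $q=(r-k)/2r$. For $q\le 1/6$ our ratio exceeds $0.882$. As $q\to0$ it is at least $1-q+(\pi-o(1))q^{3/2}$, up to an arbitrarily small fixed error. Under the Small-Set Expansion Hypothesis, the ratio $1-q+9q^{3/2}$ is NP-hard to achieve for each sufficiently small fixed $q$.

**Keywords** disjoint 2-catalog segmentation; approximation algorithm; semidefinite programming; cardinality constraint

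## 1 Introduction

Suppose that each of a number of customers is interested in some subset of a set of items. The 2-catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [1] is to design two catalogs of given sizes and send one to each customer, so that the customers receive as many interesting items as possible. In the disjoint version, the catalogs partition the $2r$ items and have sizes $r-k$ and $r+k$.

For $k=0$, Dodis, Guruswami and Khanna [2] obtained the ratio $0.651$, which was raised to $0.73$ in [3] and to $0.7469$ in [4]. Zhou and Zhang [5] treated unequal sizes. Their ratio falls from $0.699$ at $k=0$ to $0.52$ at $k=0.2r$.

Better ratios follow from later work on cuts, because negating the customers' variables turns cut edges into uncut ones (compare [8]). The rounding of Raghavendra and Tan [6] gives about $0.858$ for every $k$. The rounding of Austrin, Benabbas and Georgiou [7] gives $0.8776$ for $k=0$, but it shrinks the marginal probabilities towards $1/2$ and so violates any other size constraint. For Max-Cut this obstacle is real: with arbitrary prescribed sizes, the ratio cannot exceed about $0.858$ under the Unique Games Conjecture [9].

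In this paper we remove the obstacle for the catalog problem. Put $q=(r-k)/2r$.

- We obtain the ratio $0.8776$ for **all** $0\le k<r$ (Corollary 9).
- For $q\le1/6$ we obtain, up to any fixed error, the ratio $(1-q)/(1-2q^2)\ge15/17$. This exceeds the Goemans–Williamson constant $0.87856\ldots$ [10]. As $q\to0$ we obtain $1-q+(\pi-o(1))q^{3/2}$ (Theorem 8).
- Under the Small-Set Expansion Hypothesis, replacing $\pi$ by $9$ is NP-hard for small fixed $q$ (Theorem 10).

The improvement concerns unequal sizes; at $k=0$ we only match what follows from [7]. The only computer-assisted ingredient is Lemma 3, which is quoted from [7].

## 2 The disjoint 2-catalog segmentation problem

Let $G=(X,Y,E)$ be a bipartite graph with $E\neq\emptyset$, where $X$ consists of $n=2r$ items and $Y$ of customers. Write $\varepsilon=k/r$, so that $q=(1-\varepsilon)/2$. If $e(A,B)$ counts the edges between $A$ and $B$, the problem (P) is

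$$
\max\ \frac{e(X_1,Y_1)+e(X_2,Y_2)}{|E|}\qquad
\text{s.t.}\quad X=X_1\sqcup X_2,\quad Y=Y_1\sqcup Y_2,\quad |X_1|=qn .
$$

Its optimum is $\omega^*$. The *loss* of a solution is one minus its value. An algorithm has performance ratio $\rho$ if its expected value is at least $\rho\,\omega^*$ on every instance. As usual, we ignore the arbitrarily small errors of numerical computation.

For $0<x,y<1$, call $(x,y,\gamma)$ *admissible* if there are two $\{0,1\}$-valued random variables with means $x,y$ and correlation coefficient $\gamma$. These variables differ with probability

$$
d=x+y-2xy-2\gamma\sqrt{x(1-x)y(1-y)}\ \ge\ |x-y| . \tag{1}
$$

The next lemma is the conditioning method of [6, 11], adapted to (P); see also [7, Lemma 3.1].

**Lemma 1.** *Fix $\sigma,\eta\in(0,1)$ and let $n\ge2/\eta$. In polynomial time one can find numbers $x_v$ $(v\in X\cup Y)$ and a positive definite correlation matrix $(\gamma_{uv})$ with the following properties.*

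*(a) For each edge $ij$, the triple $(x_i,x_j,\gamma_{ij})$ is admissible. All $x_v$, and the numbers $d_{ij}$ given by (1), lie in $[\sigma/2,1-\sigma/2]$.*

*(b) The average of $x_i$ over $X$ is $(1+(1-\sigma)\varepsilon)/2$.*

*(c) The average $\bar d$ of $d_{ij}$ over $E$ satisfies $1-\bar d\ge(1-\sigma)\omega^*-\eta$.*

*(d) The average of $|\gamma_{ii'}|$ over $X\times X$ is at most $\eta$.*

**Proof.** Let $z_v$ be the indicator of $v\in X_2\cup Y_2$. For a constant $T$, solve the Lasserre relaxation of (P) of level $T+2$. It gives consistent distributions on all sets of at most $T+2$ variables. After conditioning on the values of at most $T$ variables, the covariance matrix is positive semidefinite and the average mean over $X$ is $1-q$.

Let $C$ be the average of $\operatorname{Cov}(z_i,z_{i'})^2$ over $X\times X$. Conditioning on $z_{i'}$ lowers the expected variance of $z_i$ by at least $4\operatorname{Cov}(z_i,z_{i'})^2$. Variances lie in $[0,1/4]$. Hence, for some $s<T$, conditioning on $s$ random items gives $\mathbb E C\le1/T$. The expected objective is unchanged, so by enumeration we find a conditioning with

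$$
\bar d+\sqrt T\,C\le1-\omega^*+T^{-1/2}.
$$

In particular, $1-\bar d\ge\omega^*-T^{-1/2}$ and $C\le2T^{-1/2}$.

Now replace each variable, independently with probability $\sigma$, by a fair coin. Let $x_v$ and $\gamma_{uv}$ be the new means and correlations. The covariance matrix is multiplied by $(1-\sigma)^2$, and then $(1-(1-\sigma)^2)/4\ge\sigma/4$ is added to its diagonal. An agreement probability $a$ becomes $\frac12+(1-\sigma)^2(a-\frac12)\ge(1-\sigma)a$. This gives (a), (b) and, for large $T$, (c). The average in (d) is at most $1/n+4\sqrt C/\sigma$, which is at most $\eta$ for large $T$. □

## 3 Algorithm

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $0<\delta\le10^{-6}$, and put

$$
\eta=\delta^4,\qquad c=0.8056,\qquad p(x)=\tfrac12+c\left(x-\tfrac12\right).
$$

Instances with $n<2/\eta$ are solved by enumerating $X_1$. For the others we proceed as follows.

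**Step 1.** Record the partition in which $X_1$ consists of the $qn$ items of least degree. If $q\le\delta$, go to Step 5.

**Step 2.** Apply Lemma 1, with $\sigma=10^{-5}$ if $q>1/6$ and $\sigma=\delta^2$ otherwise.

**Step 3.** If $q>1/6$, let $\bar p$ be the average of $p(x_i)$ over $X$, and put

$$
\lambda_-=q/\bar p,\qquad \lambda_+=(1-q)/\bar p .
$$

Form the vector $P_i=\lambda_-p(x_i)$ with target size $N=qn$, and the vector $P_i=\lambda_+p(x_i)$ with target size $N=(1-q)n$. If $q\le1/6$, form only the vector $P_i=x_i$, with target size $N=(1-q)n$.

**Step 4.** For each vector $P$, draw a centered Gaussian vector $(g_v)$ with covariance matrix $(\gamma_{uv})$, and let

$$
R=\{i\in X: g_i\le\Phi^{-1}(P_i)\}.
$$

Make $|R|=N$ by adding or deleting a uniformly random set of $\big||R|-N\big|$ items. Record the partition $\{R,X\setminus R\}$.

**Step 5.** For each recorded partition, give every customer the catalog containing more of its neighbors. Output the best solution.

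**Remark 1.** The partition of Step 1 has value at least $1-q$, even if all customers receive $X_2$. In particular $\omega^*\ge1/2$.

**Remark 2.** For $q>1/6$, Lemma 1(b) gives $q\le\bar p\le1-q$, and we have $\varepsilon<2/3$. Therefore

$$
\lambda_-\le1\le\lambda_+,\qquad
\lambda_+p(1)\le0.9028\,\frac{1+\varepsilon}{1+0.8055\,\varepsilon}<0.98 . \tag{2}
$$

So all $P_i$ are probabilities.

**Remark 3.** The choice $P_i=x_i$ is the rounding of [6]. The choice $P_i=p(x_i)$ comes from [7]; it has a good value, but the wrong size when $k>0$. The factors $\lambda_\pm$ repair the size in two opposite ways, making $R$ either the small or the large catalog. We show that one of the two keeps the guarantee.

## 4 Analysis of the algorithm

Let $g,g'$ be standard normal variables with correlation $\gamma\in(-1,1)$ and joint Gaussian density $\phi_\gamma$. For $P=\Phi(t)$ and $Q=\Phi(u)$, define

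$$
D_\gamma(P,Q)=\Pr[g\le t,\ g'>u]+\Pr[g>t,\ g'\le u].
$$

This function is continuous on $[0,1]^2$. Put

$$
I(s)=\phi(\Phi^{-1}(s)),\qquad U(s)=\sqrt{s(1-s)}\,/\,I(s).
$$

Since $I'=-\Phi^{-1}$, the function $I$ is concave, with $I(0)=I(1)=0$.

We use three standard Gaussian facts. The first is Gebelein's inequality: the correlation between a function of $g$ and a function of $g'$ is at most $|\gamma|$ in absolute value.

Second, $\partial_PD_\gamma=1-2\Phi\big((u-\gamma t)/\sqrt{1-\gamma^2}\big)$, and symmetrically for $Q$. Differentiating again gives, for $0<P,Q<1$,

$$
\frac{d^2}{ds^2}D_\gamma\big(P+saI(P),\,Q+sbI(Q)\big)\Big|_{s=0}
=2\phi_\gamma(t,u)\big[\gamma(a^2+b^2)-2ab\big]. \tag{3}
$$

This Hessian is also the basis of Mossel and Neeman's proof of Borell's inequality [12].

Third, Plackett's formula $\partial_\gamma D_\gamma=-2\phi_\gamma(t,u)$ gives

$$
D_{\cos\theta}(P,P)=\frac1\pi\int_0^\theta e^{-t^2/(1+\cos z)}\,dz\ \le\ \frac\theta\pi\, e^{-t^2/2}. \tag{4}
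$$

At $\theta=\pi/2$ the left side is $2P(1-P)$, so $U(P)^2=\int_0^{\pi/2}e^{t^2\cos z/(1+\cos z)}dz$. Thus $U(P)$ is an increasing function of $|P-\frac12|$, and $U^2\ge\pi/2$. Jensen's inequality in (4), with $\int_0^{\pi/2}dz/(1+\cos z)=1$, also gives Pólya's inequality

$$
4P(1-P)\ge e^{-2t^2/\pi}. \tag{5}
$$

For a vector $P\in[0,1]^X$, define

$$
L(P)=\frac1{|E|}\sum_{j\in Y}\ \min_{0\le Q\le1}\ \sum_{i:\,ij\in E}D_{\gamma_{ij}}(P_i,Q).
$$

**Lemma 2.** *For each vector $P$ of Step 3, the resulting solution has expected loss at most $L(P)+2\delta$.*

**Proof.** Let $Q_j$ attain the minimum for customer $j$. Suppose that $j$ receives $R$ exactly when $g_j\le\Phi^{-1}(Q_j)$. Before the size is corrected, the expected loss is then $L(P)$.

Lemma 1(b) and Step 3 give $\big|\mathbb E|R|-N\big|\le\delta^2n$. Gebelein's inequality and Lemma 1(d) give $\operatorname{Var}|R|\le\eta n^2$. Hence $\mathbb E\big||R|-N\big|\le2\delta^2n$. The side from which items are removed has at least $qn>\delta n$ items, so each item is moved with probability at most $2\delta$. Finally, Step 5 assigns the customers optimally. □

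The following inequality was proved by interval arithmetic in [7].

**Lemma 3** (Austrin, Benabbas and Georgiou [7, Sections 5 and 7])**.** *Let $f(s)=1.618\max\{0,s-0.478\}$ and*

$$
\hat p(y)=p(y)+\tfrac{1-c}{2}\operatorname{sgn}(2y-1)\,f(|2y-1|).
$$

*If $(x,y,\gamma)$ is admissible and $|2x-1|,\,|2y-1|,\,|2d-1|\le1-10^{-5}$, then*

$$
1-D_\gamma\big(p(x),\hat p(y)\big)\ge0.87762\,(1-d).
$$

In [7] the inequality is written for cut edges, and it covers all pairs of biases permitted by their pairing procedure. The form above is obtained by negating the second variable. It is the case of the configuration $(\mu_1,\mu_2,2d-1)$, with $\mu_1=2x-1$ and $\mu_2=1-2y$, and the biases

$$
r_1=c\mu_1,\qquad r_2=c\mu_2+(1-c)\operatorname{sgn}(\mu_2)f(|\mu_2|).
$$

That is, the first endpoint receives no boost and the second receives its full boost.

To move from $\lambda=1$ to $\lambda_\pm$, we need directions in which (3) is nonpositive.

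**Lemma 4.** *Let $F$ be a strictly increasing affine function with $F(0)\ge0$ and $F(1)\le0.98$. Let $(x,y,\gamma)$ be admissible, and put $a=F(x)/I(F(x))$ and $b=F(y)/I(F(y))$. Then*

$$
\gamma(a^2+b^2)\le2ab .
$$

**Proof.** By symmetry assume $x\ge y$. Write $P=F(x)$, $P'=F(y)$, $M=F(1)$, $\kappa=a/b$ and

$$
W=\sqrt{\frac{x(1-y)}{y(1-x)}} .
$$

Two $\{0,1\}$-valued variables with means $x,y$ have covariance at most $y(1-x)$, so $\gamma\le1/W$. It therefore suffices to prove $\kappa+1/\kappa\le2W$.

We have $x/y\ge P/P'$ and $(1-y)/(1-x)=(M-P')/(M-P)$. By concavity, $I(s)/s$ decreases and $I(s)/(1-s)$ increases. Hence

$$
1\le\kappa\le\frac P{P'}\cdot\frac{1-P'}{1-P}\le\frac P{P'}\cdot\frac{M-P'}{M-P}\le W^2. \tag{6}
$$

The last inequality also gives $\kappa/W\le J(P)/J(P')$, where

$$
J(s)=\frac{\sqrt{s(M-s)}}{I(s)}=U(s)\sqrt{\frac{M-s}{1-s}}\qquad(0<s<M).
$$

We bound the growth of $J$ on three parts of its domain. The last square root is decreasing, so $J$ decreases for $s\le1/2$. For $1/2\le s\le0.96$, since $\Phi^{-1}(0.96)<1.751$, it can grow by a factor of at most

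$$
\frac{U(0.96)}{U(1/2)}\le2\sqrt{0.96\cdot0.04}\;e^{1.751^2/2}<1.82 .
$$

For $0.96\le s<M$, put $t=\Phi^{-1}(s)>0$. Then $2(M-s)\le1-s$, and

$$
I(s)-t(1-s)=\int_t^\infty(1-\Phi(z))\,dz\ \ge\int_t^\infty(1-\Phi(z))\frac{\phi(z)}{\phi(t)}\,dz=\frac{(1-s)^2}{2I(s)} .
$$

Consequently

$$
(\log J)'(s)=\frac1{2s}-\frac1{2(M-s)}+\frac t{I(s)}
\le\frac1{2s}-\frac{1-s}{2I(s)^2}=\frac{1-U(s)^2}{2s}<0 .
$$

Together these bounds give $\kappa\le1.82\,W$.

Let $m=\min\{\sqrt\kappa,1.82\}$. The last bound and (6) give $\kappa\le mW$, and clearly $\kappa\ge m^2$. Thus

$$
(\kappa+1/\kappa)/W\le m(1+\kappa^{-2})\le m+m^{-3}\le2 .
$$

The final inequality holds at $m=1$ and at $m=1.82$, and hence between them by convexity. □

**Lemma 5.** *The function $\ell(\lambda)=L\big((\lambda p(x_i))_{i\in X}\big)$ is concave for $0<\lambda<0.98/p(1)$.*

**Proof.** It suffices to treat, for one customer $j$, the continuous function

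$$
\ell_j(\lambda)=\min_{0\le Q\le1}\sum_{i:\,ij\in E}D_{\gamma_{ij}}(\lambda p(x_i),Q).
$$

Fix $\lambda_0$ and a minimizer $Q_0$ at $\lambda_0$. For every vertex $v$, including $v=j$, put $a_v=p(x_v)/I(\lambda_0p(x_v))$. For $\lambda$ near $\lambda_0$ define

$$
\chi(\lambda)=\sum_{i:\,ij\in E}D_{\gamma_{ij}}\big(\lambda p(x_i),\ Q_0+(\lambda-\lambda_0)\,a_jI(Q_0)\big).
$$

Then $\chi\ge\ell_j$, with equality at $\lambda_0$. If $Q_0\in\{0,1\}$, then $\chi$ is affine. Otherwise (3) expresses $\chi''(\lambda_0)$ as a positive combination of the numbers $\gamma_{ij}(a_i^2+a_j^2)-2a_ia_j$. These are nonpositive by Lemma 4 with $F=\lambda_0p$. In both cases $\chi''(\lambda_0)\le0$.

Suppose that $\ell_j$ is not concave. For some $\tau>0$, the function $\ell_j(\lambda)-\tau\lambda^2$ then lies strictly below one of its chords at some point. After subtracting that chord, it has an interior local minimum at some $\lambda_0$. For the corresponding $\chi$, the function $\chi(\lambda)-\tau\lambda^2$ minus the same chord also has a local minimum at $\lambda_0$. This gives $\chi''(\lambda_0)\ge2\tau$, a contradiction. □

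**Theorem 6.** *If $0\le k<2r/3$, the algorithm has performance ratio at least $0.8776$.*

**Proof.** Here $q>1/6$. Taking $Q=\hat p(x_j)$ for customer $j$, Lemmas 1(a) and 3 give

$$
1-\ell(1)\ge0.87762\,(1-\bar d).
$$

By (2) and Lemma 5, $\min\{\ell(\lambda_-),\ell(\lambda_+)\}\le\ell(1)$. By Lemmas 2 and 1(c), the expected value of the output is at least

$$
0.87762\big((1-10^{-5})\omega^*-\eta\big)-2\delta\ \ge\ 0.87761\,\omega^*-3\delta\ \ge\ 0.8776\,\omega^* ,
$$

since $\omega^*\ge1/2$ and $\delta\le10^{-6}$. □

## 5 The lower and upper bounds of $\rho$ for $k\ge 2r/3$

For the vector $P_i=x_i$, Raghavendra and Tan [6] showed that $D_\gamma(x,y)=O(\sqrt d)$. We need the sharp leading constant, and a further gain when $x$ is near $1$. Put $\nu=\pi/2-1$, so that $1/2<\nu<1$.

**Lemma 7.** *For every admissible $(x,y,\gamma)$,*

$$
D_\gamma(x,y)^2\le d\left(\frac65\,d+\frac4{\pi^2}\,\psi\right),\qquad
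\text{where }\ \psi=\min\{1,\ 3(1-x)^\nu+2d^\nu\}.
$$

**Proof.** If $\gamma\le0$, Gebelein's inequality and (1) give $D_\gamma(x,y)\le d$. So let $\gamma=\cos\theta$ with $0\le\theta\le\pi/2$. Write $x=\Phi(t)$, $y=\Phi(u)$ and $a=(t+u)/2$.

Let $\pi_1$ and $\pi_2$ be the probabilities of the quadrants $\{g\le t,\,g'>u\}$ and $\{g\le u,\,g'>t\}$. Since $(g,g')$ is exchangeable, $\pi_1+\pi_2=D_\gamma(x,y)$ and $\pi_1-\pi_2=x-y$. The Minkowski average of the two quadrants is $\{g\le a,\,g'>a\}$. Gaussian measures are log-concave, so $2\sqrt{\pi_1\pi_2}\le D_\gamma(\Phi(a),\Phi(a))$. By (1) and (4),

$$
D_\gamma(x,y)^2=(x-y)^2+4\pi_1\pi_2\le d^2+(\theta/\pi)^2e^{-a^2}. \tag{7}
$$

Write $2x-1=\sin A$ and $2y-1=\sin B$, with $|A|,|B|<\pi/2$. Put $m=(A+B)/2$, $w=\cos m$ and $S=\sin(\theta/2)$. Then (1) becomes

$$
d=(1-S^2)\sin^2\tfrac{A-B}2+S^2w^2\ \ge\ S^2w^2. \tag{8}
$$

The function $T(z)=\Phi^{-1}\big(\frac{1+\sin z}2\big)$ is odd, and $T'(z)=U\big(\frac{1+\sin z}2\big)$ increases with $|z|$. So for $m\ge0$ the sum $T(m+s)+T(m-s)$ is nondecreasing in $s\ge0$, and $a\ge T(m)\ge0$. By symmetry $|a|\ge|T(m)|$ for every $m$. Now (5) gives $e^{-a^2}\le w^\pi$. Thus the last term of (7) is at most $Z=(\theta/\pi)^2w^\pi$, which we bound in two ways.

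First, for $0<s\le1/\sqrt2$ we have $d\log\arcsin s/d\log s\le4/\pi<\pi/2$. Hence $w^{\pi/2}\arcsin S\le\arcsin(Sw)$. The power series $\arcsin^2\sqrt s=s+s^2/3+\cdots$ has positive coefficients, so comparison at $s=1/2$ gives $\arcsin^2\sqrt s\le s+(\pi^2/4-2)s^2$ on $[0,1/2]$. Taking $s=S^2w^2$ and using (8),

$$
Z\le\frac4{\pi^2}\,d+\Big(1-\frac8{\pi^2}\Big)d^2\le\frac4{\pi^2}\,d+\frac15\,d^2 .
$$

Second, $(\theta/\pi)^2\le S^2/2$, so $Z\le d\,w^{2\nu}/2$ by (8). Since $|x+y-1|\le|\sin m|$, we have

$$
w^2\le(x+y)(2-x-y)\le4(1-x)+2d .
$$

The function $s^\nu$ is subadditive, $4^\nu\pi^2/8<3$ and $2^\nu\pi^2/8<2$. Therefore

$$
Z\le\frac4{\pi^2}\,d\,\big(3(1-x)^\nu+2d^\nu\big).
$$

Substituting the two bounds into (7) proves the lemma. □

**Theorem 8.** *If $q\le1/6$, the algorithm has performance ratio at least $\rho-6\delta$ for each of*

$$
\text{(i)}\quad\rho=\frac{1-q}{1-2q^2},\qquad\qquad
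\text{(ii)}\quad\rho=1-q+(\pi-o(1))\,q^{3/2}.
$$

*Here $o(1)$ depends only on $q$ and tends to $0$ as $q\to0$.*

**Proof.** If $q\le\delta$, Remark 1 gives the ratio $1-\delta$. Otherwise, let $L_0\le q$ be the loss of the solution from Step 1. Let $\bar D$ and $\bar\psi$ be the averages over $E$ of $D_{\gamma_{ij}}(x_i,x_j)$ and of the corresponding $\psi$. The vector $P_i=x_i$ has $L(P)\le\bar D$. By Lemmas 1(c) and 2 and $\omega^*\ge1/2$, it suffices to prove

$$
\max\{1-L_0,\ 1-\bar D\}\ge\rho\,(1-\bar d). \tag{9}
$$

Lemma 7 and the Cauchy–Schwarz inequality give

$$
\bar D^2\le\bar d\left(\frac65\,\bar d+\frac4{\pi^2}\,\bar\psi\right). \tag{10}
$$

(i) If $\bar d\ge2q^2$, then (9) follows from $L_0\le q$. Otherwise write $\bar d=2s^2$ with $0\le s<q$. Since $\bar d\le1/18$ and $\bar\psi\le1$, inequality (10) gives $\bar D^2\le\bar d/2=s^2$. The function $(1-s)/(1-2s^2)$ decreases on $[0,1/6]$, so (9) follows.

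(ii) Let $h_i=\min\{1,3(1-x_i)^\nu\}$. Denote its average over $X$ by $\bar h$, and its average over the edges $ij$ by $\tau$. By Lemma 1(b), the average of $1-x_i$ over $X$ is at most $2q$. Concavity then gives

$$
\bar h\le3(2q)^\nu=o(\sqrt q),\qquad \bar\psi\le\tau+2\bar d^{\,\nu}.
$$

For small $q$, the numbers $y_i=q(1-h_i)/(1-\bar h)$ lie in $[0,1]$ and have sum $qn$. Among all such vectors, the indicator of the set chosen in Step 1 minimizes $\sum_i\deg(i)\,y_i$. Hence $L_0\le q(1-\tau)/(1-\bar h)$, and

$$
\frac{1-L_0}{1-\bar d}\ \ge\ 1-q+q\tau+(1-q)\bar d-o(q^{3/2}). \tag{11}
$$

If $\bar d\ge4q^{3/2}$, then (11) gives (9). If $\bar D\le q-4q^{3/2}$, then (9) is immediate. In the remaining case, (10) gives

$$
(1-o(1))\,q^2\le\frac4{\pi^2}\,\tau\bar d+O\big(\bar d^{\,1+\nu}\big)=\frac4{\pi^2}\,\tau\bar d+o(q^2).
$$

Therefore $q\tau+(1-q)\bar d\ge2\sqrt{q(1-q)\tau\bar d}\ge(\pi-o(1))q^{3/2}$, and (11) again gives (9). □

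The bound in (i) is at least $15/17>0.8823$. With Theorem 6 this proves our main result.

**Corollary 9.** *With $\delta=10^{-6}$, the algorithm runs in randomized polynomial time and has performance ratio at least $0.8776$ for all $0\le k<r$.*

We finally show that the order $q^{3/2}$ is the right one under the Small-Set Expansion Hypothesis (SSEH). This hypothesis says that for every $\alpha>0$ there is $s>0$ such that it is NP-hard to distinguish graphs having a set of volume $s$ and expansion at most $\alpha$ from graphs in which all such sets have expansion at least $1-\alpha$.

Regard a weighted graph $H$ as a symmetric distribution on pairs $(u,v)$ of vertices, with marginal $\mu$. Let $\operatorname{cut}(S)$ be the probability that $S$ contains exactly one of $u,v$. Raghavendra, Steurer and Tulsiani [13, Theorem 3.5, with two parts] proved that, under SSEH and for all fixed small $\xi,\zeta>0$, it is NP-hard to distinguish the following cases.

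- *Yes:* some $S$ has $\mu(S)=1/2$ and $\operatorname{cut}(S)\le\xi+o(\xi)$.
- *No:* every $S$ has $\operatorname{cut}(S)\ge D_{1-\xi/2}(\mu(S),\mu(S))-2\zeta$.

**Theorem 10.** *Assume SSEH. For every sufficiently small fixed $q>0$, it is NP-hard to approximate (P) within $1-q+9q^{3/2}$ on instances with $r-k=\lfloor2qr\rfloor$.*

**Proof.** Take $\xi=2q$ and $\zeta=q^2$, and put

$$
\beta=\frac{2\sqrt\xi}\pi,\qquad\beta'=\beta(1-2\sqrt\beta),\qquad
w=\frac{4q}{\beta'}=(\sqrt2\,\pi+o(1))\sqrt q .
$$

For $h:V(H)\to[0,1]$ let $C(h)=\mathbb E\,[h(u)(1-h(v))+h(v)(1-h(u))]$. We first claim that in the No case

$$
C(h)\ge\beta'm-2\zeta\qquad\text{whenever } m=\mathbb E_\mu h\le1/2. \tag{12}
$$

By (3), the function $D_{1-\xi/2}(s,s)$ is concave in $s$. It vanishes at $0$ and $1$, and by (4) it is at least $\sqrt\xi/\pi$ at $1/2$. So it is at least $\beta\min\{s,1-s\}$.

Put each vertex $v$ into $S$ independently with probability $h(v)$. Then $\mathbb E\operatorname{cut}(S)\le C(h)$, and $Z=\mu(S)$ has mean $m$ and variance at most $\mathbb E_\mu h(1-h)\le C(h)/2$. Since $m\le 1/2$, we have $\min\{Z,1-Z\}\ge Z-2\sqrt{2Z}\,|Z-m|$. The Cauchy–Schwarz inequality now gives

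$$
C(h)\ge\beta\big(m-2\sqrt{m\,C(h)}\big)-2\zeta .
$$

This implies (12) if $C(h)\le\beta m$, and otherwise (12) is trivial.

We now build an instance with $n=2r$ items. Each vertex $v$ of positive volume gets a block $B_v$ of $\lceil2qn\mu(v)\rceil$ items, and the remaining items form a block $B_*$. There are two kinds of customers.

- Customers of the first kind carry a fraction $w$ of the edges. Each is adjacent to a set $\{i,i'\}$. This edge weight is distributed by drawing $(u,v)$ from $H$ and then $(i,i')$ uniformly from $B_u\times B_v$.
- Customers of the second kind carry the other edges, and are adjacent to all of $B_*$.

With polynomially large $n$ and polynomially many copies of each customer, these proportions are realized with total error $O(\zeta)$.

Given a feasible $X_1$, let $h(v)=|X_1\cap B_v|/|B_v|$. Then $m=\mathbb E_\mu h\le1/2$. With the best assignment of customers, the loss is

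$$
\frac w2\,C(h)+(1-w)\,\frac{q(1-2m)}{1-2q}+O(\zeta).
$$

In the Yes case, choosing $X_1\subseteq\bigcup_{v\in S}B_v$ gives loss at most $(1+o(1))wq$. In the No case, (12) shows that every loss is at least

$$
2qm+(1-w)q(1-2m)-O(\zeta)\ge q-wq-O(q^2).
$$

So it is NP-hard to beat the ratio

$$
\frac{1-q+wq+O(q^2)}{1-(1+o(1))wq}=1-q+(2\sqrt2\,\pi+o(1))\,q^{3/2},
$$

and $2\sqrt2\,\pi<9$. □

Thus, if SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time for fixed $q$ is $1-q+\Theta(q^{3/2})$ as $q\to0$.

Table 1 compares the guarantees, with decimals rounded down.

Table 1

| $\varepsilon=k/r$ | 0.05 | 0.1 | 0.2 | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| Zhou and Zhang [5] | 0.660 | 0.616 | 0.520 | – | – | – | – |
| Better of [6] and $1-q$ | 0.858 | 0.858 | 0.858 | 0.858 | 0.858 | 0.900 | 0.950 |
| Theorems 6 and 8(i) | 0.8776 | 0.8776 | 0.8776 | 0.8776 | 0.890 | 0.918 | 0.954 |
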